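# A Counterexample and Exact Convergence Rates for a Non-Interior Continuation Algorithm for the $P_0$ or $P_*$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Sun's non-interior continuation algorithm for the linear complementarity problem (LCP) couples a smoothing parameter $\mu$ with a regularization term $\mu^px$. They state that, for $p=3$ and a $P_*$ matrix, a strictly complementary accumulation point forces global linear and local quadratic convergence, and they leave the case $p<3$ open. We disprove the statement. With suitable parameters and starting points, on monotone problems with four variables and bounded solution sets, the convergence is not Q-linear and its R-order is arbitrarily close to one.

We then find the rates on $P_*$ problems when the whole sequence converges to a strictly complementary solution. For $p>2$ the worst-case order is exactly $\min\{p,3\}$, and exactly $\min\{p,4\}$ if the algorithm's shift vector is zero. For $1<p\le2$, suitable parameters give only linear convergence. For $p=1$ the order is two if the neighborhood is wide enough. For $p<1$ we need no assumption on the limit: every infinite run on every solvable $P_*$-LCP with $q\not\ge0$ satisfies $\mu_k\ge ck^{-1/(1-p)}$, and the exponent is sharp.

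**Keywords** Linear complementarity problem, non-interior continuation algorithm, order of convergence, lower bound, counterexample.

**Mathematics Subject Classification:** 90C33, 65K10

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the problem LCP$(M,q)$ asks for a point of
$$\mathcal S:=\{x\in\Re^n:\ x\ge0,\ s:=Mx+q\ge0,\ x^Ts=0\}.$$
We always assume that $M$ is a $P_0$ matrix, that is, its principal minors are nonnegative. Equivalently, each $h\ne0$ has an index $i$ with $h_i\neq0$ and $h_i(Mh)_i\ge0$. We call $M$ a $P_*$ matrix if, for some $\kappa\ge0$ and all $h$,
$$h^TMh\ge-4\kappa\sum_i\max\{0,h_i(Mh)_i\}.$$
The case $\kappa=0$ is the monotone LCP. See [3] for background.

Huang and Sun [8] built their algorithm from the predictor-corrector scheme of Burke and Xu [2], the regularized path of Zhao and Li [13, 14], and a switching term of Huang, Qi, and Sun [7]. Their work raises three questions.

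The first concerns strict complementarity. Ye and Anstreicher [12] proved that an interior predictor-corrector method is quadratically convergent on every monotone LCP with a strictly complementary solution, without assuming that the iterates converge. Fast convergence of smoothing methods on singular monotone problems was studied in [7, 11]. Theorem 6.5 and Remark 6.6(i) of [8] make the following assertion. If $p=3$, $M$ is a $P_*$ matrix, a boundedness condition holds, and some accumulation point is strictly complementary, then $\mu_k$ decreases Q-linearly and $\mu_{k+1}=O(\mu_k^2)$. The boundedness condition holds whenever $\mathcal S$ is nonempty and bounded [8, Proposition 2.2].

The second concerns the exponent $p$. The example with an unbounded solution set in [8] uses $p\le1$, the rates are derived for $p\ge3$, and the range $p<3$ is posed as an open problem in [8, Section 5]. The third is whether the order two and the class $P_*$ are the best possible.

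We know of no earlier answers. Later rate and complexity results, such as [4, 6], concern other smoothing methods. The closest negative results we know are the cycles of the plain Newton-min method [1] and the failure of long-step affine scaling [9]. We prove the following.

- The assertion above is false, even for a symmetric positive semidefinite $M$ and a bounded $\mathcal S$. For each $N\ge1$ there are a problem, parameters and a starting point satisfying its hypotheses such that $\limsup\mu_{k+1}/\mu_k=1$ and the R-order is $6^{1/(N+2)}$ (Theorem 6.1).
- If $M$ is a $P_*$ matrix, $p>2$, and the iterates *converge* to a strictly complementary solution, the order is at least $\min\{p,3\}$, and at least $\min\{p,4\}$ for a zero shift vector. Both orders are attained (Theorem 5.3). No $p\in(1,2]$ guarantees superlinear convergence for all parameter choices (Example 5.4). The value $p=1$ gives order two in a wide enough neighborhood.
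- For $p\ge3$, a condition on principal minors characterizes the strictly complementary solutions of a $P_0$-LCP near which the predictor direction is $O(\mu)$ (Theorem 3.3). For $p>2$ this condition can replace the $P_*$ assumption in Theorem 5.3, and it cannot simply be dropped (Example 5.5).
- For $p<1$, every infinite run on a solvable $P_*$-LCP with $q\not\ge0$ is sublinear, whatever the other parameters are (Theorem 4.1).

Section 2 recalls the algorithm, and Section 3 studies its Newton system. Sections 4 and 5 treat $p<1$ and $p\ge1$. Section 6 contains the counterexample, and Section 7 some remarks.

We put $\mathcal I:=\{1,\dots,n\}$ and $\pi(x):=\min\{x,Mx+q\}$, and $e$ is the vector of ones. Products, powers, absolute values and minima of vectors are componentwise. The empty matrix has determinant one. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ may depend on the problem and the parameters, but not on the iteration.

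## 2 The Algorithm and Its Basic Properties

All iterates in [8] satisfy $s=Mx+q$, so we eliminate $s$ and write $z=(\mu,x)$. Fix $p>0$ and a shift vector $d\in\Re^n$, and let
$$\varepsilon:=\mu^p,\qquad y:=s+\varepsilon x,\qquad g:=x-y,\qquad m:=\min\{x,y\},$$
$$r:=(g^2+4\mu^2e)^{1/2},\qquad u:=r-|g|=4\mu^2(r+|g|)^{-1},$$
$$\Psi(z):=x+y-r-\mu d=2m-u-\mu d. \tag{2.1}$$
The other parameters are $\delta_1,\delta_2,t\in(0,1)$, $\gamma>0$, numbers $\sigma,\tau>0$ with $\rho:=\sigma+\tau<1$, and $\beta>1+\sqrt{5n/2}+\|d\|$. Put $\bar\beta:=\sqrt{\beta^2-1}>\sqrt n+\|d\|$. The neighborhood is
$$\mathcal V:=\{(\mu,x):0<\mu\le1,\ \|\Psi(\mu,x)\|\le\bar\beta\mu\}.$$
By (2.1), $m=O(\mu)$ on $\mathcal V$.

The switching term is $v:=0$ if $\min_i|g_i|\le\gamma\mu^t$. Otherwise $v:=u$ if $\|u\|<\tau\sqrt n\mu$, and $v:=\tau\mu e$ if not. The *predictor direction* ($\lambda=0$) and the *corrector direction* ($\lambda=\rho$) at $z$ are given by
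$$\Delta\mu=-(1-\lambda)\mu,\qquad\Psi'(z)\Delta z=-\Psi(z)+v. \tag{2.2}$$

**Algorithm 2.1** ([8, Algorithm 3.1]) Start from $z^0\in\mathcal V$ and repeat the following steps.

*Predictor.* If $\mu_k^2+\|\Psi(z^k)\|^2>1$, reject the step. Otherwise compute the predictor direction, set $\bar x^k:=x^k+\Delta x^k$, and stop if $\bar x^k\in\mathcal S$. Reject the step if $(\mu_k,\bar x^k)\notin\mathcal V$. On rejection set $\hat z^k:=z^k$. On acceptance set $\hat z^k:=(\zeta_k\mu_k,\bar x^k)$, where $\zeta_k$ is the first of $1,\delta_2,\delta_2^2,\dots$ with $(\delta_2\zeta_k\mu_k,\bar x^k)\notin\mathcal V$.

*Corrector.* Compute the corrector direction at $\hat z^k$. Set $z^{k+1}:=\hat z^k+\theta_k\Delta\hat z^k$, where $\theta_k$ is the first of $1,\delta_1,\delta_1^2,\dots$ for which this point lies in $\mathcal V$.

Thus $\rho\hat\mu_k\le\mu_{k+1}\le\hat\mu_k$. Put
$$x':=x+\Delta x,\qquad s':=Mx'+q,\qquad y':=s'+\varepsilon x'-p(1-\lambda)\varepsilon x.$$
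Let $D,E$ be the diagonal matrices with entries $D_i:=1-g_i/r_i$ and $E_i:=1+g_i/r_i$. Since $x+y-r$ is homogeneous of degree one in $(\mu,x,y)$, equation (2.2) reads
$$D_ix_i'+E_iy_i'=v_i+\lambda(4\mu^2/r_i+\mu d_i),\qquad i\in\mathcal I. \tag{2.3}$$
For arbitrary diagonal $D,E$ we have
$$\det(D+EM)=\sum_{\alpha\subseteq\mathcal I}\det M_{\alpha\alpha}\prod_{i\in\alpha}E_i\prod_{i\notin\alpha}D_i. \tag{2.4}$$
This is positive when the diagonals are positive. Applied to $M+\varepsilon I$, it shows that the directions exist. For a corrector direction define
$$\operatorname{rem}(\theta):=\|\Psi(z+\theta\Delta z)-\Psi(z)-\theta\Psi'(z)\Delta z\|.$$

**Lemma 2.2** *(i) A corrector step of length $\theta\in(0,1]$ from $z\in\mathcal V$ ends in $\mathcal V$ if $\operatorname{rem}(\theta)\le\sigma\bar\beta\theta\mu$.*

*(ii) Every bounded infinite run has $\mu_k\to0$.*

*(iii) If moreover $p\ge1$ and $\Delta\hat z^k=O(\hat\mu_k)$, then $\mu_k$ decreases Q-linearly.*

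**Proof.** The new value of $\|\Psi\|$ is at most $(1-\theta)\bar\beta\mu+\theta\tau\bar\beta\mu+\operatorname{rem}(\theta)$, which gives (i). If $\inf\mu_k>0$, compactness gives $\operatorname{rem}(\theta)=O(\theta^2)$. Then $\inf\theta_k>0$, a contradiction. In (iii) we have $\Psi''=O(1/\mu)$ along the step, so $\operatorname{rem}(\theta)=O(\theta^2\mu)$ and again $\inf\theta_k>0$. □

Parts (ii) and (iii) are the arguments of [8, Theorems 4.3 and 5.2]. Next, let $x_\varepsilon$ be the unique solution of LCP$(M+\varepsilon I,q)$. Such trajectories are studied in [10, 13]. We prove the facts we need.

**Lemma 2.3** *Let $M$ be a $P_*$ matrix and $\mathcal S\neq\emptyset$.*

*(i) Every principal submatrix $A$ satisfies $\ker A^2=\ker A$.*

*(ii) $x_\varepsilon$ is Lipschitz for small $\varepsilon>0$ and tends to a point $x^\dagger\in\mathcal S$.*

*(iii) $\|x-x_{\mu^p}\|=O(\mu^{1-p})$ on $\mathcal V$. In particular, $\mathcal V$ is bounded if $p\le1$.*

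**Proof.** Suppose $Ah=w\ne0$ and $Aw=0$. For large $T$, the products $(h-Tw)_iw_i$ are nonpositive and not all zero. This contradicts the $P_*$ property and proves (i). Hence $\|(A+\varepsilon I)^{-1}\|=O(1/\varepsilon)$.

The solution of LCP$(M+\varepsilon I,q')$ is continuous and piecewise affine in $q'$, with pieces given by these inverses. Its Lipschitz constant is therefore $O(1/\varepsilon)$. A point $x^*\in\mathcal S$ is the solution for $q'=q-\varepsilon x^*$, so $x_\varepsilon$ is bounded. Feasibility of a complementary basis is expressed by rational inequalities in $\varepsilon$, so one basis serves for all small $\varepsilon$. There $x_\varepsilon$ is a bounded rational function, which gives (ii). Finally, $x-m$ is the solution for $q'=q+(M+\varepsilon I-I)m$, which gives (iii). □

**Remark 2.4** The boundedness condition [8, Condition 2.1] concerns the positive pairs $(x,s)$ that satisfy, for some $\mu\in(0,\hat\mu]$,
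$$xs\le\mu e,\qquad\|s-M(x+\mu d/2)-q-\mu^px\|_\infty\le\hat t\mu.$$
It asks that they form a bounded set. Let $p>1$ and $\hat t>\|Md\|_\infty/2$. Every solution satisfies both inequalities strictly for small $\mu$, and so is a limit of such pairs. The condition then forces $\mathcal S$ to be bounded. This is why the range $p\le1$ matters.

## 3 The Newton System near a Strictly Complementary Solution

Let $x^*\in\mathcal S$ satisfy $x^*+s^*>0$, and put $\mathcal B:=\{i:x_i^*>0\}$ and $\mathcal N:=\mathcal I\setminus\mathcal B$. Let $U$ be a compact convex neighborhood of $x^*$ on which $x_{\mathcal B}>s_{\mathcal B}$ and $x_{\mathcal N}<s_{\mathcal N}$. Let $J_0$ take its rows from $M$ on $\mathcal B$ and from $I$ on $\mathcal N$, and let $J_1$ make the opposite choice. Then $\pi(x)=J_0(x-x^*)$ on $U$.

In this section $z\in\mathcal V$, $x\in U$, and $\mu$ is small. Then $|g_i|\asymp1$, $v=u$, and
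$$u_i=2\mu^2/|g_i|+O(\mu^4),\qquad\ell_i:=u_i/(r_i+|g_i|)=\mu^2/g_i^2+O(\mu^4).$$
Dividing (2.3) by $\max\{D_i,E_i\}$ gives
$$y_i'+\ell_i\Delta x_i=f_i\quad(i\in\mathcal B),\qquad x_i'+\ell_i(y_i'-y_i)=f_i\quad(i\in\mathcal N), \tag{3.1}$$
where $f_i:=\ell_i(u_i-m_i)+\lambda\big(u_i+\mu(1+\ell_i)d_i/2\big)$. In matrix form,
$$J\Delta x=-\pi(x)+F,\qquad J:=J_0+K, \tag{3.2}$$
with
$$K:=\operatorname{diag}(\ell)J_1+\varepsilon\operatorname{diag}(e_{\mathcal B},\ell_{\mathcal N}),$$
$$F_{\mathcal B}:=f_{\mathcal B}+(p(1-\lambda)-1)\varepsilon x_{\mathcal B},\qquad F_{\mathcal N}:=f_{\mathcal N}+p(1-\lambda)\varepsilon\ell_{\mathcal N}x_{\mathcal N}.$$
Here $\|K\|=O(\omega)$, where $\omega:=\mu^2+\varepsilon$. Since $\pi(x)=m+O(\varepsilon)$, the predictor has
$$F=(p-1)\varepsilon(x_{\mathcal B},0)+O\big(\mu^2(\|\pi(x)\|+\varepsilon+\mu^2)\big). \tag{3.3}$$
On $U$, the vector $u$ is $\mu^2$ times a smooth function of $(\mu,g)$, and the only nonlinear term of $m$ is $\mu^px_{\mathcal B}$. So, for bounded corrector directions with $x+\theta\Delta x\in U$,
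$$\operatorname{rem}(\theta)\le C\theta^2(\mu^2+|p-1|\varepsilon+\varepsilon\|\Delta x\|). \tag{3.4}$$

Put $n_0:=\dim\ker M_{\mathcal{BB}}=\dim\ker J_0$.

**Condition 3.1** *There is a set $\alpha\subseteq\mathcal I$ with $\det M_{\alpha\alpha}>0$ whose symmetric difference with $\mathcal B$ has exactly $n_0$ elements.*

A $P_*$ matrix satisfies this with $\alpha\subseteq\mathcal B$. Indeed, by Lemma 2.3(i), zero has algebraic multiplicity $n_0$ in $M_{\mathcal{BB}}$, so some principal minor of order $|\mathcal B|-n_0$ is nonzero. The cyclic permutation matrix of order three is not a $P_*$ matrix, but it satisfies the condition for every $\mathcal B$.

**Lemma 3.2** *Suppose that $M$ is a $P_*$ matrix, or that $p\ge2$ and Condition 3.1 holds. Then*
$$\|\Delta x\|=O(\|\pi(x)\|+\|F\|/\omega),\qquad J_0(x'-x^*)=F-K\Delta x. \tag{3.5}$$

**Proof.** The identity restates (3.2). Keeping only the term of $\alpha$ in (2.4), we get
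$$\det J\ge c\,\omega^{|\mathcal B\setminus\alpha|}\mu^{2|\alpha\setminus\mathcal B|}\asymp\omega^{n_0}.$$
The $n_0$ smallest singular values of $J$ are $O(\omega)$ and the others are $O(1)$. Hence $\|J^{-1}\|=O(1/\omega)$. Following the device of [7, 8], choose $h=O(\|\pi(x)\|)$ with $J_0h=\pi(x)$. Then $J(h+\Delta x)=Kh+F$, which gives the bound. □

The estimate $\Delta x=O(\mu)$ for the predictor is the main tool of [8, Section 6]. We can say exactly when it holds.

**Theorem 3.3** *Let $p\ge3$. The predictor direction is $O(\mu)$ uniformly over the points of $\mathcal V$ near $(0,x^*)$ if and only if Condition 3.1 holds.*

**Proof.** Sufficiency follows from (3.3) and (3.5).

For necessity, let $\Gamma:=\operatorname{diag}(x^*+s^*)^{-2}$ and $x:=x^*+\mu h$, with $h$ small and fixed. Then $\Psi=\mu(2J_0h-d)+o(\mu)$, so $z\in\mathcal V$ for small $\mu$. Moreover,
$$K=\mu^2\Gamma J_1+O(\mu^3),\qquad F=\mu^3(F_0-\Gamma J_0h)+o(\mu^3),$$
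where $F_0=2x^*$ if $p=3$ and $F_0=0$ otherwise. Along a subsequence, $h+\Delta x/\mu$ tends to some $w$, and $J_0w=0$ by (3.2).

Let $l$ satisfy $l^TJ_0=0$ and $l^T\Gamma J_1\ker J_0=\{0\}$. Multiply (3.2) by $l^T/\mu^3$ and pass to the limit to obtain
$$l^T\big(F_0+\Gamma(J_1-J_0)h\big)=0.$$
This holds for all small $h$, so $l^T(J_0+\vartheta\Gamma(J_1-J_0))=0$ for every $\vartheta$. For small $\vartheta>0$ this matrix is nonsingular by (2.4). Thus $l=0$.

Consequently $\Gamma J_1$ induces an isomorphism from $\ker J_0$ to $\Re^n/\operatorname{range}J_0$. So $\det(J_0+\vartheta\Gamma J_1)$ vanishes to order exactly $n_0$ at $\vartheta=0$. By (2.4), that order is $\min\{|\alpha\triangle\mathcal B|:\det M_{\alpha\alpha}>0\}$. □

## 4 Convergence Rate Analysis for $p<1$

The following bound applies to every solvable $P_*$ problem that $x=0$ does not solve.

**Theorem 4.1** *Let $0<p<1$, let $M$ be a $P_*$ matrix, and suppose $\mathcal S\ne\emptyset$ and $q\not\ge0$. Once $\mu_k$ is small enough, the predictor is always rejected and the algorithm cannot stop. Every infinite run converges to $x^\dagger$ and satisfies, for large $k$,*
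$$\mu_k\ge ck^{-1/(1-p)},\qquad\|\pi(x^k)\|\asymp\mu_k^p.$$
*If $x^\dagger$ is strictly complementary, then $\mu_k\asymp k^{-1/(1-p)}$.*

**Proof.** Convergence follows from Lemmas 2.2 and 2.3. Since $q\not\ge0$, we can fix $i$ with $x_i^\dagger>0$. At points of $\mathcal V$ with small $\mu$,
$$x_i\ge c,\qquad y_i=m_i=O(\mu),\qquad D_i=O(\mu^2),\qquad E_i\ge1.$$
Thus $-s_i\asymp\varepsilon$ and $\|\pi(x)\|\asymp\varepsilon$. Also, by (2.3),
$$y_i'=O(\mu+\mu^2|x_i'|). \tag{4.1}$$

(a) *The predictor is not accepted.* If $(\mu,x')\in\mathcal V$, then $x'$ is bounded and $s_i'+\varepsilon x_i'=O(\mu)$. By (4.1), $p\varepsilon x_i=O(\mu)$, which is impossible for small $\mu$.

(b) *The algorithm does not stop.* If $x'\in\mathcal S$, all terms on the left of
$$D_jx_j'+E_js_j'+E_j\varepsilon x_j'=v_j+E_jp\varepsilon x_j$$
are nonnegative. If $g_j\ge0$, then $E_j\ge1$ and $x_j'\le px_j+O(\mu^{1-p})$. If $g_j<0$, then $D_j\ge1$ and $x_j=O(\mu)$, so $x_j'=O(\mu)$.

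If this occurred for arbitrarily small $\mu$, a limit would give $x^\circ\in\mathcal S$ with $x^\circ\le px^\dagger$. For small $\varepsilon$, the vector $h:=x_\varepsilon-x^\circ$ would be nonnegative and nonzero, and $(Mh)_j=-\varepsilon(x_\varepsilon)_j-s_j^\circ<0$ whenever $h_j>0$. This contradicts the $P_0$ property. (Compare the minimality of Tikhonov limits in [10].)

(c) *The correctors are short on average.* Let a corrector lead from $z$ to $z^+$, and put $\eta:=(1-\rho)\theta$, so that $\mu^+=(1-\eta)\mu$. The definitions give
$$(1-\theta)y_i+\theta y_i'-y_i^+=\varepsilon\big[(1-(1-\eta)^p-p\eta)x_i^++p\eta(x_i^+-x_i)\big].$$
As $\theta x'$ is bounded, (4.1) shows that the left side is $y_i-y_i^++O(\eta\mu+\mu^2)$. On the right, $1-(1-\eta)^p-p\eta\ge p(1-p)\eta^2/2$, and Lemma 2.3 gives $\|x^+-x\|=O(\mu^{1-p}+\varepsilon\eta)$. Hence, for large $k$,
$$c\mu_k^p\eta_k^2\le y_i^k-y_i^{k+1}+C(\eta_k\mu_k+\mu_k^2). \tag{4.2}$$

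Fix a large $k_0$, put $\mu:=\mu_{k_0}$, and let $N$ be the first integer with $\mu_{k_0+N}\le\mu/2$. Over these $N$ iterations, $\sum\eta_k\ge1/2$ and $\sum\eta_k\mu_k\le\mu$. Summing (4.2) and using the Cauchy–Schwarz inequality yields
$$c\mu^p/N\le C(\mu+N\mu^2).$$
So $N\ge c\min\{\mu^{p-1},\mu^{p/2-1}\}=c\mu^{p-1}$. Given a large $k$, take for $k_0$ the last index with $\mu_{k_0}\ge2\mu_k$. Then $\mu_{k_0}\le2\mu_k/\rho$ and $k\ge N\ge c\mu_k^{p-1}$, which is the lower bound.

(d) *Sharpness.* If $x^\dagger$ is strictly complementary, Lemma 3.2 gives $\Delta x=O(1)$, because $F=O(\varepsilon)$ and $\omega\asymp\varepsilon$. By (3.4) and Lemma 2.2(i), $\theta_k\ge c\mu_k^{1-p}$. Therefore $\mu_{k+1}^{p-1}\ge\mu_k^{p-1}+c$, which gives the matching upper bound. □

## 5 Convergence Rate Analysis for $p\ge1$

For $x^*\in\mathcal S$ let $\psi^*:=\lim_{\mu\downarrow0}\Psi(\mu,x^*)/\mu$. Its components are $-d_i-2$ if $x_i^*=s_i^*=0$, $-d_i+2x_i^*$ if $p=1$ and $x_i^*>0$, and $-d_i$ otherwise. In particular, $\|\psi^*\|<\bar\beta$ is automatic when $p>1$ and $x^*$ is strictly complementary.

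**Lemma 5.1** *Suppose $z^k\to(0,x^*)$, $\bar x^k\to x^*$ and $\pi(\bar x^k)=o(\mu_k)$. Suppose also that $x^*$ is strictly complementary or that $\bar x^k-x^*=O(\|\pi(\bar x^k)\|)$. If $\|\psi^*\|<\bar\beta$, then $\mu_{k+1}\asymp\|\pi(\bar x^k)\|$. If $\|\psi^*\|>\bar\beta$, the predictor is eventually always rejected.*

**Proof.** Under either hypothesis, (2.1) gives, uniformly for $0<\mu\le\mu_k$,
$$\Psi(\mu,\bar x^k)=\mu(\psi^*+o(1))+O(\|\pi(\bar x^k)\|).$$
This proves the last claim. If $\|\psi^*\|<\bar\beta$, it shows that $(\mu,\bar x^k)\in\mathcal V$ for $C\|\pi(\bar x^k)\|\le\mu\le\mu_k$. Hence $\delta_2\hat\mu_k\le C\|\pi(\bar x^k)\|$. Conversely, $\hat z^k\in\mathcal V$ gives $\pi(\bar x^k)=O(\hat\mu_k)$. □

We first treat nonsingular solutions. The assumption on minors below follows from the nonsingularity assumption of [8, Theorem 5.5].

**Theorem 5.2** *Let $p\ge1$, and let $(0,x^*)$ be an accumulation point of an infinite run. Suppose that $\|\psi^*\|<\bar\beta$ and that $\det M_{\alpha\alpha}>0$ whenever $\{i:x_i^*>0\}\subseteq\alpha\subseteq\{i:s_i^*=0\}$. Then $x^k\to x^*$ and*
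$$\mu_{k+1}=O\big(\mu_k^2+(p-1)\mu_k^p\big).$$
*If $1<p<2$ and $x^*\neq0$, then $\mu_{k+1}\asymp\mu_k^p$.*

**Proof.** Consider points of $\mathcal V$ near $(0,x^*)$. The term $\alpha=\{i:g_i>0\}$ in (2.4) shows that $\tilde J:=D+E(M+\varepsilon I)$ has a bounded inverse. So both directions are $O(\mu)$. Also, $\pi(x)$ is the image of $x-x^*$ under one of finitely many nonsingular matrices, so $x-x^*=O(\|\pi(x)\|)=O(\mu)$. These two facts trap the iterates near $(0,x^*)$ and give convergence.

If $x^*$ is strictly complementary, then $v=u=O(\mu^2)$. Otherwise $\min_i|g_i|=O(\mu)$ and $v=0$. For the predictor, (2.3) now gives
$$\tilde J(x'-x^*)=v-Dx^*-Es^*+\varepsilon E(px-x^*)=(p-1)\varepsilon Ex^*+O(\mu^2).$$
Since $Ex^*\to2x^*$, Lemma 5.1 proves both claims. □

**Theorem 5.3** *Suppose that an infinite run converges to $(0,x^*)$, where $x^*$ is strictly complementary.*

*(i) Let $p>2$ and let Condition 3.1 hold, as it does for every $P_*$ matrix. Then $\mu_{k+1}=O(\mu_k^{\min\{p,3\}})$. If $d=0$, then $\mu_{k+1}=O(\mu_k^{\min\{p,4\}})$.*

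*(ii) Let $p=1$ and let $M$ be a $P_*$ matrix. If $\|2x^*-d\|<\bar\beta$, then $\mu_{k+1}=O(\mu_k^2)$. If $\|2x^*-d\|>\bar\beta$, then $\mu_{k+1}\ge\rho\mu_k$ for large $k$.*

*(iii) Each of the three orders is attained with $n=1$.*

**Proof.** (i) By (3.3) and (3.5), the predictor direction tends to zero and
$$\pi(\bar x^k)=O(\mu_k^p+\mu_k^2\|\pi(x^k)\|+\mu_k^4). \tag{5.1}$$
Since $\pi(x^k)=O(\mu_k)$, Lemma 5.1 gives the first bound.

If $d=0$, the corrector has $F=O(\hat\mu_k^2)$ and hence $\Delta\hat x^k=O(1)$. By (3.4), $\inf\theta_k>0$. Convergence of the run then forces $\Delta\hat x^k\to0$, so (3.4) gives $\theta_k=1$ eventually. Now (3.5) yields $\pi(x^{k+1})=O(\mu_{k+1}^2)$, and (5.1) gives the second bound.

(ii) The predictor has $F=O(\mu^3)$ and $\omega\asymp\mu$. So $\Delta x=O(\mu)$ and $\pi(x')=O(\mu^2)$, and Lemma 5.1 applies.

(iii) Take $M>0$ and $q=-M$, so that $x^*=1$. Start with $\mu_0$ small and $\Psi(z^0)=0$. All directions are $O(\mu)$, so all correctors are full steps and $\Psi(z^k)=O(\mu_k^2)$ by (3.4). Thus $\pi(x)=\mu d/2-\varepsilon x+O(\mu^2)$ at the iterates. By (3.2), the predictor satisfies
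$$\pi(x')=\frac{MF+K\pi(x)}{M+K},\qquad K=\ell+\varepsilon,\qquad F=\ell(u-\pi(x)-\varepsilon x)+(p-1)\varepsilon x.$$
This gives the following asymptotic equalities.

- If $M=1$, $d=0$ and $p>2$, then $\pi(x')\sim(p-1)\mu^p+2\mu^4$.
- If $M=2$, $d=-1$ and $p\ge3$, then $\pi(x')\sim(p-1)\mu^p+\mu^3/4$.
- If $M=1$, $d=0$ and $p=1$, then $\pi(x')\sim-\mu^2$. Here $|\psi^*|=2<\bar\beta$.

The runs are therefore infinite, and Lemma 5.1 gives the exact orders. □

The next two examples show that the hypotheses of (i) are needed. Both use $d=0$ and a sufficiently small $\mu_0$.

**Example 5.4** *Let $1<p\le2$ and $\rho=1-1/p$. On a monotone LCP with bounded $\mathcal S$, a run can converge to a strictly complementary solution with $\mu_{k+1}=\rho\mu_k$ for all $k$.*

Take $h=(3,3,-2)$, $x^c=(3,3,1)$, $M=22I-hh^T$ and $q=-Mx^c$. Then $\mathcal S=\{x^c+\xi h:-1\le\xi\le1/2\}$. Write $x=x^c+\xi h+s/22$, with $\xi$ in a compact subinterval of $(-1,1/2)$. By (3.5), $\Delta x=O(1)$ and $\Delta x=h\Delta\xi+O(\mu)$. Multiplying (3.2) by $h^T$ gives
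$$\Delta\xi=\frac{(p(1-\lambda)-1)\varepsilon(16+22\xi)+2\lambda\mu^2h^Tx^{-1}}{22\varepsilon+\mu^2\sum_ih_i^2/x_i^2}+O(\mu).$$
For the corrector, the first term of the numerator vanishes.

If $p<2$, correctors have $\Delta\xi=O(\mu^{2-p})$, and predictors have $\Delta\xi=(p-1)(8/11+\xi)+o(1)$. Start on $\mathcal S$ at a value $\xi_0\in(0,1/2)$ with $\xi_0+(p-1)(8/11+\xi_0)>1/2$.

If $p=2$, start at $x^c$. Up to $O(\mu)$, a full corrector applies to $\xi$ a smooth map that fixes $0$ and has derivative $11/14$ there. Predictors have $\Delta\xi=4/7+O(|\xi|+\mu)$.

In both cases, while $\xi$ is near its initial value, the predicted $x_3$ is below a negative constant and the predictor is rejected. The corrector is a full step by (3.4). Summability in the first case, and contraction in the second, keep $\xi$ near its initial value and make it converge. □

**Example 5.5** *Let $p=3$ and $\rho=2/3$. On a $P_0$-LCP with bounded $\mathcal S$, an open set of starting points gives convergence to a strictly complementary solution with $\mu_{k+1}=\rho\mu_k$ for all $k$.*

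Let $s=(x_2,\ 2-x_1,\ x_1+x_4-1,\ 2-x_3)$. The matrix is block triangular with skew-symmetric diagonal blocks, so it is a $P_0$ matrix. Solutions satisfy $x_1,x_3\le2$, $x_2=0$ and $x_4\le1$. The solution $x^*=(1,0,1,0)$ is strictly complementary. For small $\mu$, the following region lies in $\mathcal V$:
$$|x_1-1|\le\mu^{5/2},\qquad|x_3-1|\le\mu^{1/4},\qquad|x_2|,|x_4|\le\mu^{3/2}. \tag{5.2}$$
For $i=1,3$, eliminate $x_{i+1}'$ from rows $i$ and $i+1$ of (3.1). With $b_1:=0$ and $b_3:=x_1'-1$, this gives
$$(2+o(1))\mu^2\Delta x_i=f_i-f_{i+1}+(2-3\lambda)\mu^3x_i-b_i+O(\mu^5).$$
Here $f_j=\mu^2\tilde f(|g_j|,m_j,\mu)$ for one smooth function with $\tilde f(g,m,0)=2\lambda/g-m/g^2$. The quantities $|g_i|-|g_{i+1}|-2(x_i-1)$ and $m_i-m_{i+1}$ are $O(\mu^3)$ for $i=1$ and $O(\mu^{5/2})$ for $i=3$. Up to errors of these sizes,
$$\mu^{-2}(f_i-f_{i+1})=(-4\lambda+o(1))(x_i-1).$$
So the predictor has $\Delta x_1\sim\mu$ and $\Delta x_3\sim-1/(2\mu)$, and it is rejected. The corrector has $x_2',x_4'=O(\mu^2)$ and
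$$x_1'-1=(-\tfrac13+o(1))(x_1-1)+O(\mu^3),\qquad x_3'-1=(-\tfrac13+o(1))(x_3-1)+O(\mu^{1/2}).$$
It is a full step by (3.4). Since $1/3<(2/3)^{5/2}$, the region (5.2) is invariant. □

## 6 A Counterexample for the Monotone LCP

We now show that the limit in Theorem 5.3 cannot be replaced by an accumulation point. This disproves Theorem 6.5 and Remark 6.6(i) of [8].

**Theorem 6.1** *Let $p=3$, let $\sigma,\tau$ be admissible, and let $N\ge1$ be an integer. There are an orthogonal projector $M\in\Re^{4\times4}$, a vector $q$ for which $\mathcal S$ is a triangle, admissible values of the other parameters, and a starting point such that:*

*(i) the run is infinite, does not converge, and has a strictly complementary accumulation point;*

*(ii) $\mu_{k+1}/\mu_k\to1$ along the first $N$ iterations of each successive block of $N+2$;*

*(iii) $\log(1/\mu_k)\asymp6^{k/(N+2)}$.*

As $\mu\to0$, the steps reduce to two maps of the triangle. We first find a cycle of these maps, and then an exact run that follows it.

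For $L\ge21$ and $\xi\in\Re^2$ let
$$\chi(\xi):=(\xi_1,\ \xi_2,\ 1+\xi_1+\xi_2,\ L^2-2\xi_1-\xi_2)=\chi(0)+R\xi.$$
Let $M$ be the orthogonal projector onto $(\operatorname{range}R)^\perp$, and put $q:=-M\chi(0)$. The LCP expresses optimality for $\min_{x\ge0}\|M(x-\chi(0))\|^2$. So $\mathcal S$ is the image under $\chi$ of the triangle $\{\xi\ge0:2\xi_1+\xi_2\le L^2\}$. Every $x$ has a unique representation $x=\chi(\xi)+s$ with $s=Mx+q$.

Inside the triangle put $X:=\operatorname{diag}\chi(\xi)$ and $H(\xi):=R^TX^{-2}R$. Let $P:=(1,1)$, $Q_0:=(0,20)$, and
$$\bar c:=H(P)(Q_0-P)=\Big(1+\frac{34}{(L^2-3)^2},\ 21+\frac{17}{(L^2-3)^2}\Big).$$
Choose $d$ with $\rho R^Td/2=\bar c$, and define
$$A(\xi):=\xi+H^{-1}\bar c,\qquad T(\xi):=\xi-H^{-1}R^T\chi(\xi)^{-1}=-H^{-1}R^TX^{-2}\chi(0).$$
The map $A$ is a step in Dikin's affine scaling direction [5], and $A(P)=Q_0$.

By the formula for a $2\times2$ inverse, $H^{-1}$ extends smoothly across the open edge $\xi_1=0$, and its first row is $O(\xi_1^2)$. Hence $A$ and $T$ extend as well, and $A_1(\xi)=\xi_1+O(\xi_1^2)$. With $h(b):=b^{-2}+(1+b)^{-2}+(L^2-b)^{-2}$,
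$$A(0,b)=\Big(0,\ b+\frac{\bar c_2}{h(b)}\Big),\qquad T(0,b)=\frac1{h(b)}\Big(0,\ \frac{L^2}{(L^2-b)^2}-\frac1{(1+b)^2}\Big). \tag{6.1}$$

**Lemma 6.2** *One can choose $L$ so that the points $Q_i:=A^i(Q_0)=(0,b_i)$, $0\le i\le N$, lie on the open edge and have the following properties.*

*(i) $T_2(Q_i)<0$ for $i<N$, $T(Q_N)=0$, and $\partial_2T_2(Q_N)>0$.*

*(ii) $A$ is a local diffeomorphism at $P,Q_0,\dots,Q_{N-1}$.*

*(iii) $X^{-2}\chi(T(\xi))\to\kappa_0(1,0,1,1)$ as $\xi\to Q_N$ from the interior, where $\kappa_0:=(1+b_N)^{-2}$. In particular, $T_1(\xi)\sim\kappa_0\xi_1^2$.*

**Proof.** The difference in (6.1) has positive derivative on $(0,L^2)$ and vanishes at $b^*:=L(L-1)/(L+1)$. Set $1/h(L^2):=0$. Then $1/h$ is continuous and $0\le1/h(b)\le b^2$. So $b_N\ge20$ is a continuous and bounded function of $L\ge21$. Since $b^*<20$ at $L=21$ and $b^*\to\infty$, some $L$ gives $b_N=b^*$. Then $b_0<\dots<b_N<L$, and (i) follows.

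The function $h$ decreases on $(0,L^2/2)$, so $A'(Q_i)$ is triangular with positive diagonal. Differentiating $H(A(\xi)-\xi)=\bar c$ at $P$ gives
$$H(P)A'(P)=R^T\operatorname{diag}\big(\chi^{-2}+2\chi^{-3}w\big)R,$$
where $\chi=(1,1,3,L^2-3)$ and $w=R(Q_0-P)=(-1,19,18,-17)$. The first three indices contribute the positive definite matrix
$$\frac19\begin{bmatrix}4&13\\13&364\end{bmatrix},$$
and the fourth contributes a positive semidefinite one. This proves (ii).

The last three limits in (iii) follow from $T(Q_N)=0$ and $b_N=b^*$. The first then follows from the first row of $R^TX^{-2}\chi(T(\xi))=0$. □

Define $\varsigma(\xi):=2(I-X^{-2}RH^{-1}R^T)\chi(\xi)$ inside the triangle. This vector is never zero. Indeed, $MX^2\varsigma=2M\chi^3$, and $\operatorname{range}R$ contains no positive vector.

**Lemma 6.3** *There is an absolute positive integer $k_0$ with the following property. Fix $C$, let $a>0$ be small, and write $O_*(\cdot)$ for $O(a^{-k_0}\,\cdot)$. Suppose $x=\chi(\xi)+s$, where $\chi(\xi)\ge a^2e/C$, $\|s\|\le C\mu$ and $\mu\le2a^{k_0+5}$. Then the directions satisfy:*

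| Direction | $\Delta\xi$ | $s'$ |
|---|---|---|
| corrector, $v=0$ or $v=u$ | $\mu^{-1}H^{-1}\bar c+O_*(1)$ | $O_*(\mu)$ |
| predictor, $v=0$ | $T(\xi)-\xi+O_*(\mu)$ | $-\mu^2X^{-2}\chi(T(\xi))+O_*(\mu^3)$ |
| predictor, $v=u$ | $O_*(\mu)$ | $\mu^3\varsigma(\xi)+O_*(\mu^4)$ |

**Proof.** The matrices $X$ and $H^{-1}$ are bounded and $\|X^{-1}\|=O(a^{-2})$. So each of the finitely many estimates below loses only a fixed power of $a$, and we take $k_0$ large enough to cover them all.

We have $g=\chi(\xi)-\mu^3x>0$. Write $v=\iota u$ with $\iota\in\{0,1\}$, and define $\ell$ as in Section 3. Dividing (2.3) by $E_i$ and using $\Delta x=R\Delta\xi+s'-s$, we get
$$s'+WR\Delta\xi=\tilde F-Ws',$$
where $W:=\operatorname{diag}\ell+\mu^3I=\mu^2(X^{-2}+O_*(\mu))$ and
$$\tilde F:=(2-3\lambda)\mu^3x+\ell(\iota r-x)+\lambda\big(u+\mu(e+\ell)d/2\big)+Ws.$$
Since $R^Ts'=0$, it follows that
$$\Delta\xi=(R^TWR)^{-1}R^T(\tilde F-Ws'),\qquad s'=\Pi(\tilde F-Ws'), \tag{6.2}$$
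with
$$\Pi:=I-WR(R^TWR)^{-1}R^T=I-X^{-2}RH^{-1}R^T+O_*(\mu).$$
As $\Pi W=o(1)$, we have $s'=O_*(\|\tilde F\|)$ and $Ws'=O_*(\mu^2\|\tilde F\|)$. Using $r-x=u-s-\mu^3x$, we find that $\tilde F$ equals, in the three cases,
$$\rho\mu d/2+O_*(\mu^2),\qquad-\mu^2\chi^{-1}+O_*(\mu^3),\qquad2\mu^3\chi+O_*(\mu^4).$$
Substitution in (6.2) gives the table. □

**Proof of Theorem 6.1.** We prescribe all discrete choices of the algorithm, construct an infinite sequence obeying them, and then check that the algorithm makes exactly these choices.

(a) *Parameters.* Let $B(\eta):=(\bar c_1\eta_1^2,\bar c_2\eta_2^2)$ and $\eta^*:=\bar c^{-1/2}$, so that $B(\eta^*)=P$. By Lemma 6.2(ii) there is a closed disk $\Omega\subset\Re^2_{++}$ around $\eta^*$ such that $B(\Omega)$ lies inside the triangle and $A\circ B$ maps $\Omega$ homeomorphically onto a neighborhood of $Q_0$.

Put $\varsigma_0:=-\kappa_0(1,0,1,1)$. Choose $C_0$ so that $\|\varsigma_0\|$ and all $\|\varsigma(B(\eta))\|$, $\eta\in\Omega$, lie in $[2/C_0,C_0/2]$. Take an admissible $\beta$ with $\bar\beta>2C_0+\|d\|$, and put $\gamma:=1$ and $t:=1/(2k_0+10)$.

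Take $\delta_1=\delta_2=\delta$ so small that
$$2/(C_0\delta)>\bar\beta+\|d\|, \tag{6.3}$$
and so that, for each move $\xi\to\xi^+$ in the chain $0\to P\to Q_0\to\dots\to Q_N$,
$$\chi\big(\xi+(\xi^+-\xi)/\delta\big)\ \text{ has a component below }-1. \tag{6.4}$$
This is possible because every nonzero vector in $\operatorname{range}R$ has a negative component.

(b) *The schedule.* Number the blocks by $j\ge j_0$, with $j_0$ large. In block $j$ put $a=a_j:=\delta^{6^j}$ and $\nu=\nu_j:=a^{k_0+5}$. Then $\nu_{j+1}=\nu_j^6$ and $O_*(\nu)=O(a^5)$. We prescribe the following choices, in which all step lengths are powers of $\delta$.

| Iteration in the block | $v$ | Predictor | Corrector |
|---|---|---|---|
| $1,\dots,N$ | $0$ | rejected | $\theta=\nu$ |
| $N+1$ | $0$ | $\zeta=\nu$ | $\theta=\nu^2a^{-4}$ |
| $N+2$ | $u$ | $\zeta=\nu^4$ | $\theta=\nu^6$ |

Set $\mu_0:=\nu_{j_0}/\prod(1-(1-\rho)\theta)$, where the convergent product runs over all scheduled correctors. This fixes every value of $\mu$. Up to a factor $1+O(\nu)$, it equals $\nu$ until the first accepted predictor of the block, then $\nu^2$ until the second, and then $\nu^6$.

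(c) *One block.* By Lemma 6.2, the map $\Xi(\xi):=\big((A^N\xi)_1,\,T_2(A^N\xi)\big)$ is a local diffeomorphism taking $Q_0$ to $0$. For $\eta\in\Omega$ put
$$Z_j(\eta):=\Xi^{-1}\big(a\sqrt{\eta_1/\kappa_0},\ a^2\eta_2\big)=Q_0+O(a).$$
Since $A_1(\xi)=\xi_1+O(\xi_1^2)$, the first coordinates of $A^iZ_j(\eta)$, $0\le i\le N$, are positive and of order $a$.

Let $\Sigma:=\{w\in\operatorname{range}M:\|w\|\le C_0\}$. Apply the schedule of block $j$ to the point $\chi(Z_j(\eta))+\nu w$, where $(\eta,w)\in\Omega\times\Sigma$. Lemma 6.3 applies at each step and gives the following, uniformly as $j\to\infty$.

1. Each of the first $N$ correctors takes $\xi$ to $A(\xi)+O(a^5)$ and changes $s$ by $o(\nu)$.
2. The next predictor gives $\xi=a^2(\eta+o(1))$ and $s=\nu^2(\varsigma_0+o(1))$, by Lemma 6.2(iii) and the definition of $Z_j$.
3. At this point $H^{-1}=a^4(\operatorname{diag}\eta^2+o(1))$. So the corrector gives $\xi=B(\eta)+o(1)$ and changes $s$ by $o(\nu^2)$.
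4. The last predictor gives $\xi=B(\eta)+o(1)$ and $s=\nu^6(\varsigma(B(\eta))+o(1))$.
5. The last corrector gives $\xi=A(B(\eta))+o(1)$ and changes $s$ by $o(\nu^6)$.

The block therefore ends at
$$\chi\big(A(B(\eta))+\mathcal E_j(\eta,w)\big)+\nu_{j+1}\mathcal W_j(\eta,w),$$
where $\mathcal E_j\to0$ uniformly and $\mathcal W_j$ takes values in $\Sigma$. Both maps are continuous, because all discrete choices are prescribed.

(d) *Joining the blocks.* On the compact convex set $\prod_{j\ge j_0}(\Omega\times\Sigma)$, with the product topology, define
$$\eta_j^{\rm new}:=(A\circ B)^{-1}\big(Z_{j+1}(\eta_{j+1})-\mathcal E_j(\eta_j,w_j)\big),$$
$$w_{j_0}^{\rm new}:=0,\qquad w_{j+1}^{\rm new}:=\mathcal W_j(\eta_j,w_j).$$
For large $j_0$ this is a continuous self-map. By the Schauder–Tychonoff theorem it has a fixed point. At that point each block ends exactly where the next begins, so we obtain an infinite scheduled sequence. Moreover, $\eta_j\to\eta^*$, and all $\eta_j$ are as close to $\eta^*$ as we wish if $j_0$ is large.

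(e) *The algorithm follows the schedule.* We check each decision for large $j_0$.

*Switching term.* In the first $N+1$ iterations, either $\min|g_i|=O(a)$ and $\mu^t\sim a^{1/2}$, or $\min|g_i|=O(a^2)$ and $\mu^t\sim a$. Hence $v=0$. In the last iteration $g_i\asymp1$, so $v=u$.

*Neighborhood.* Regard the end of a block as a point of the next block. At each scheduled point $x$ of block $j$, and for all $0<\mu\le2\nu$, (2.1) gives
$$\Psi(\mu,x)=2s-\mu d+o(\mu). \tag{6.5}$$
At the scheduled value of $\mu$ we have $\|s\|\le(C_0+o(1))\mu$. So every scheduled point lies in $\mathcal V$, and $\mu^2+\|\Psi\|^2\le1$.

*Rejected predictors.* In the first $N$ iterations the predicted point has second component $T_2(Q_i)+o(1)$, which is below a negative constant. It is not a solution. It is rejected because $\Psi\le2x-\mu d$.

*Accepted predictors.* In the other two iterations the predicted point satisfies $\hat\mu/C_0\le\|s\|\le C_0\hat\mu$, where $\hat\mu$ is the scheduled value. It is not a solution, since $s\ne0$. By (6.5), all trial values of $\mu$ down to $\hat\mu$ pass the test, and by (6.3) the value $\delta\hat\mu$ fails. Thus $\zeta$ is as scheduled.

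*Correctors.* The scheduled step ends in $\mathcal V$. Every earlier trial step is at least $1/\delta$ times as long. By (6.4) it makes a component of $x$ smaller than $-1/2$, and so it fails. Thus $\theta$ is as scheduled.

The sequence is therefore a run of Algorithm 2.1. Its accumulation points include $\chi(Q_0)$ and $\chi(P)$. The latter is a positive vector, hence strictly complementary. This proves (i), and (ii) and (iii) follow from (b). □

**Remark 6.4** The argument of [8] breaks at its Corollary 6.1, which transfers the bound $\Delta z=O(\mu)$ from the predictor to the corrector. Near $\chi(P)$ the predictor does obey this bound, in agreement with Theorem 3.3. By Lemma 6.3, however, the corrector direction has length of order $1/\mu$, and it carries the iterates away from the accumulation point.

## 7 Some Final Remarks

- The aim of [8] was to allow unbounded solution sets while keeping fast convergence. Theorem 4.1 rules out $p<1$ on $P_*$ problems, and Remark 2.4 shows that for $p>1$ and large $\hat t$ the boundedness condition excludes unbounded solution sets. At $p=1$ the iterates are bounded on every solvable $P_*$-LCP, but Theorem 5.3(ii) shows that the width needed for quadratic convergence depends on the solution.
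- Theorem 6.1 uses $d\ne0$, particular values of $t,\beta,\delta_1,\delta_2$, and a specially chosen starting point. We have not determined whether a strictly complementary accumulation point suffices when $d=0$, or for almost every starting point.
- Examples 5.4 and 5.5 each use one value of $\sigma+\tau$. They exclude theorems valid for all admissible parameters, but not faster convergence for other values.
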